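# Sweep Duration Required for a Stochastic Neuronal Oscillator to Follow Its Steady State

Claude

*Autonomous unpublished manuscript*

## Abstract

A neuronal oscillator driven by impulses whose rate is swept slowly is expected to stay near the steady state of the current rate. We ask how many impulses $N$ the sweep must contain when the noise strength $\epsilon$ is small. We use Yamanobe's Markov operator for the stochastic Poincaré oscillator with infinite relaxation rate, and we measure the dependence on past activity by the 1-norm distance from the current invariant density. For a sweep that starts in the steady state, the firing rate follows its steady-state value once $\epsilon^2N\to\infty$. The density needs much longer. Fix an impulse amplitude $0<|A|<1$ and a smooth sweep of nonzero speed that changes the rotation number. Then, along a sequence $\epsilon\to0$, the peak dependence on past activity tends to its largest possible value for all $N$ between $\epsilon^{-2}$ and $\epsilon^{-4}|\log\epsilon|^{-6}$. Conversely, if the deterministic phase map never has two attracting periodic orbits, the dependence is at most $C(\epsilon^4N)^{-1/2}$ throughout a sweep that starts in the steady state, even where the mixing time is exponentially long. Both bounds apply to the sinusoidal phase transition curve, for which the exponent 4 is therefore exact. For the Poincaré oscillator the lower bound is unconditional, and the upper bound assumes the condition on attractors.

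## I. Introduction

The response of a neuron is usually characterized in the steady state, whereas its natural input changes in time. A steady-state description applies only when the input changes slowly. The meaning of "slowly" may depend on whether the information is carried by the number of spikes or by their timing [1].

Impulse-driven oscillators are a simple setting for this question [2]. Yamanobe [3,4] described a stochastic Poincaré oscillator by a product of Markov operators, called stochastic phase transition operators (SPTOs). He decomposed the current density into the invariant density of the current input and terms that carry the past activity. In numerical sweeps of the input rate, the firing rate approached its steady-state value as the number of impulses grew, and he explained this by the smallness of those terms [4]. That study gives no estimate of the number of impulses required.

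For constant input, the spectra of such operators [5,6], the rotation number [7], and the effect of noise on phase locking [8] have been analyzed. For varying input, uniformly positive kernels give exponential loss of memory at fixed noise [9]. Adiabatic theorems for finite Markov chains [10,11] bound the sweep duration by a multiple of the squared largest mixing time, which is optimal for general chains [11]. A recent refinement uses local spectral gaps and assumes reversibility [12]. However, a sweep across phase-locking regions meets mixing times of at least $e^{c/\epsilon^2}$, so bounds of this type are exponentially large for the SPTO. We know of no earlier polynomial upper bound for this problem, nor of a lower bound beyond the phase diffusion time $\epsilon^{-2}$.

In this paper, we treat the infinite relaxation rate and analytic, invertible phase transition curves. Starting from the steady state, $N\gg\epsilon^{-2}$ impulses suffice for the firing rate (Theorem 1). If every locking region has positive width and the sweep changes the rotation number, the density needs more than $\epsilon^{-4}|\log\epsilon|^{-6}$ impulses along a sequence of noise strengths (Theorem 2). If attracting periodic orbits never coexist, $N\gg\epsilon^{-4}$ impulses suffice for the density (Theorem 3). Thus the exponent in the lower bound cannot be improved in general.

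The proofs use several classical tools: Herman's linearization theorem and averaged coordinates [13], Denjoy's inequality [13,14], total positivity [15], and coupling up to a time shift [16]. The scaling behind the lower bound is the familiar one for passage through a resonance [17].

## II. Methods

### A. Stochastic phase transition operator

Let the phase transition curve $F$ be real analytic, with $F'>0$ and $F(x+1)=F(x)+1$. For an interimpulse interval $I>0$, put $f_I=F+I$, and let $\rho(I)$ be its rotation number. The lifted phase just before the $n$th impulse obeys
$$X_{n+1}=f_{I_n}(X_n)+\epsilon\,\sigma(X_n,I_n)\,\xi_n. \tag{1}$$
Here the $\xi_n$ are independent standard normal variables, $0<\epsilon\le1$, and $\sigma$ is positive, $C^1$, and 1-periodic in $x$.

The SPTO $\mathbf P_I$ is the corresponding Markov operator on the circle $\mathbb R/\mathbb Z$. Its kernel is continuous and positive, so it has a unique invariant density $h_I^*$. The one-dimensional SPTO of [4], for $|A|<1$, is the case
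$$F(x)=\frac{\arg(e^{2\pi ix}+A)}{2\pi},\qquad \sigma^2=\frac{\pi I-\frac12\cos\bigl(2\pi(2F(x)+I)\bigr)\sin2\pi I}{(2\pi)^3}. \tag{2}$$

Positive constants $c,C$ may change from line to line and do not depend on $\epsilon$ or $N$. We write $a\asymp b$ for $cb\le a\le Cb$.

### B. Input impulses and the contribution from the past states

A *sweep* is a sequence $I_n=\mathcal I(n/N)$, $0\le n\le N$, where $\mathcal I:[0,1]\to(0,\infty)$ is a fixed $C^1$ function whose derivative does not vanish. In [4], $1/\mathcal I$ is affine and $I$ runs between $2$ and $0.3$. Along that sweep $\rho$ is not constant, since $\rho(2)=2$ and $\rho(1)=1$.

The densities satisfy $h_{n+1}=\mathbf P_{I_n}h_n$. In the decomposition of [4], the sum of all terms that carry past activity is $h_{n+1}-h^*_{I_n}$. We measure it by
$$D(\epsilon,N)=\max_{0\le n\le N}\|h_{n+1}-h^*_{I_n}\|_1\in[0,2]. \tag{3}$$
The firing rate, or instantaneous stochastic rotation number, is
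$$\Omega_n=\frac1{I_n}\int_0^1\bigl(f_{I_n}(x)-x\bigr)h_n(x)\,dx .$$
Its steady-state value $\Omega^*_{I_n}$ is obtained by replacing $h_n$ with $h^*_{I_n}$.

Suppose that $f_I$ has an attracting orbit of period at least 2. Its points lie in disjoint closed arcs, each mapped into the interior of the next. Leaving this cycle of arcs requires $|\xi_n|\ge c/\epsilon$. This gives the mixing time of at least $e^{c/\epsilon^2}$ mentioned above.

### C. Phase transition curves

We use two conditions on the maps $f_I$ met in the sweep.

**(O)** No iterate $f_I^q$, $q\ge1$, is an integer translation. Equivalently, every locking region has positive width.

**(M)** Each $f_I$ has at most one attracting periodic orbit. Attracting means attracting from both sides; hyperbolicity is not required.

**Lemma 1.** *The curve (2) satisfies (O) for $0<|A|<1$. The sinusoidal curve $F(x)=x+\frac a{2\pi}\sin2\pi x$ satisfies (O) and (M) for $0<|a|<1$.*

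*Proof.* For (2), the quantities $z_j=\exp(2\pi if_I^j(x))$ satisfy
$$z_{j+1}^2=e^{4\pi iI}\,\frac{z_j(z_j+A)}{1+Az_j}.$$
They are therefore algebraic functions of $z_0$. Continuing them analytically toward $z_0=0$ gives $|z_q|\asymp|z_0|^{2^{-q}}$, which excludes $z_q\equiv z_0$.

For the sinusoidal curve, $f_I^q$ is entire and has complex critical points, so it is not a translation. Property (M) is a classical fact about the Arnold family [14]. The map $z\mapsto e^{2\pi iI}ze^{a(z-1/z)/2}$ has only two singular values in $\mathbb C\setminus\{0\}$, and they are symmetric in the unit circle. By Fatou's theorem, an attracting or parabolic cycle on the circle attracts one of them, and hence both. ∎

### D. Narrow phase-locking regions

For a reduced fraction $p/q$, let $\iota(x)$ be the unique $I\in\mathbb R$ with $f_I^q(x)=x+p$. The range of $\iota$ is the locking region $\{\rho=p/q\}$, and we denote its width by $w$. Put $R(x)=F(x)+\iota(x)$. Since $R$ moves each point along its own periodic orbit,
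$$\iota\circ R=\iota,\qquad R^q=\mathrm{id}+p. \tag{4}$$

**Lemma 2.** *Assume (O), and assume that $\rho$ is not constant along the sweep. Then the sweep contains a sequence of locking regions with $0<w\to0$ such that, for $L=\log(1/w)$,*
$$|\iota'|\le CwL,\qquad|\iota''|\le CwL^2. \tag{5}$$
*For each of them there is a 1-periodic function $m$ with*
$$c\le m\le C,\qquad |m'|\le C,\qquad (m\circ R)R'=m. \tag{6}$$
*The constants are uniform along the sequence.*

*Proof.* Choose $I_*$ inside the swept range such that $\alpha=\rho(I_*)$ is a quadratic irrational. Herman's theorem [13] states that an analytic circle diffeomorphism with such a rotation number is analytically conjugate to the rotation. Thus $H\circ f_{I_*}=H+\alpha$ for some analytic diffeomorphism $H$, and
$$\tilde f_s(y):=H\circ f_{I_*+s}\circ H^{-1}(y)=y+\alpha+s\beta(y+\alpha)+O(s^2),\qquad\beta=H'\circ H^{-1}.$$
This holds for small complex $s$ and for $y$ in a strip $|\mathrm{Im}\,y|\le2b$ on which $\mathrm{Re}\,\beta\ge c$.

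Let $p/q$ be a convergent of $\alpha$ with $q$ large. For $|s|\le q^{-3/2}$, $|\mathrm{Im}\,y|<b$ and $j\le q$, we have $\tilde f_s^j(y)=y+j\alpha+O(q|s|)$. Hence
$$\tilde f_s^q(y)-y-p=(q\alpha-p)+s\sum_{j=1}^q\beta(y+j\alpha)+O(q^2|s|^2).$$
On $|s|=q^{-3/2}$, the middle term has modulus at least $cq^{-1/2}$, and the other two are $O(1/q)$. By Rouché's theorem there is exactly one zero $s(y)$ in this disc. It is holomorphic and periodic in $y$, and real for real $y$.

Therefore $\iota=I_*+s\circ H$ extends to a fixed strip, on which $|\iota-I_*|\le q^{-3/2}$. In particular $w\to0$, and $w>0$ by (O). The Fourier sum of $\iota$ of degree $CL$ approximates $\iota$ within $w$ in $C^2$. Bernstein's inequality, applied to this sum minus $\min\iota$, gives (5).

Finally, put $m=q^{-1}\sum_{0\le j<q}(H\circ R^j)'$. Its invariance follows from (4). In the strip,
$$H\circ R^j\circ H^{-1}(y)=\tilde f^j_{s(y)}(y)=y+j\alpha+O(q^{-1/2}).$$
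Cauchy's estimates give $m\to H'$ in $C^1$, which proves (6). ∎

### E. Comparison of two input sequences

**Lemma 3.** *For any initial law $h$ and any two input sequences in the swept range,*
$$\|\mathbf P_{I_k}\cdots\mathbf P_{I_1}h-\mathbf P_{I'_k}\cdots\mathbf P_{I'_1}h\|_1\le\frac C\epsilon\Bigl(\sum_j(I_j-I_j')^2\Bigr)^{1/2}. \tag{7}$$

*Proof.* From a common point, the two Gaussian transition laws have relative entropy at most $C(I_j-I'_j)^2/\epsilon^2$. Apply the chain rule for relative entropy and Pinsker's inequality. ∎

Suppose that $h_0=h^*_{I_0}$. Extend $I_n$ by constants to $n<0$ and $n>N$, and put $h_n=h_0$ for $n<0$. Then $h_{n+k}$ and $h_n$ arise from $h_0$ under the inputs $I_{j+k}$ and $I_j$, respectively, for $-k\le j<n$. These inputs differ by at most $Ck/N$, and the differences sum to at most $Ck$. Thus
$$\|h_{n+k}-h_n\|_1\le\frac{Ck}{\epsilon\sqrt N}. \tag{8}$$

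### F. Crossing of two trajectories

This subsection and the next are needed only for the upper bound. In them, the input is constant, $f=f_I$, $\mathbf P=\mathbf P_I$, and $\epsilon$ is small. Constants depend only on bounds for $f'$, $1/f'$, $f''$, $\sigma$, $1/\sigma$ and $\partial_x\sigma$.

We condition each $\xi_n$ on $|\xi_n|\le\log(1/\epsilon)$. Over $\epsilon^{-3}$ steps this changes probabilities by $o(1)$. Each step of (1) is now increasing in $X_n$.

The transition density $k(x,y)$ on $\mathbb R$ is supported on a band with increasing edges. Inside the band,
$$\partial_x\partial_y\log k=\frac{f'}{\epsilon^2\sigma^2}+\frac{2(y-f)\,\partial_x\sigma}{\epsilon^2\sigma^3}>0 .$$
Thus $k$ is totally positive of order two: $k(x',y)/k(x,y)$ is nondecreasing in $y$ when $x<x'$. This property is preserved under composition [15]. In particular, the law of $X_n$ conditioned on $X_n>b$ is stochastically increasing in $X_0$.

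The *overlap* $\omega(\mu,\nu)$ of two laws is the mass of their minimum on the circle. It is jointly concave, and it does not decrease under $\mathbf P$. Two trajectories $X,Y$ *cross* when $\lfloor X_n-Y_n\rfloor$ changes.

**Lemma 4.** *Independent trajectories with initial laws $\mu,\nu$ cross by time $t$ with probability at most $6\,\omega(\mathbf P^t\mu,\mathbf P^t\nu)$.*

*Proof.* The one-step densities from $x\le y$ change order only once, at some point $b$. Their overlap is therefore at least
$$\Pr(X_1>b)+\Pr(Y_1\le b)\ge\Pr(X_1\ge Y_1).$$
Since the noise is small, only one direction of crossing is possible in a given step. Hence the one-step overlap bounds the probability of crossing in that step.

Choose a set $\Gamma$ on the circle with $\Pr(X_t\notin\Gamma)+\Pr(Y_t\in\Gamma)=\omega$, the overlap at time $t$. Let $v_n(z)$ be the probability of being in $\Gamma$ at time $t$, given the position $z$ at time $n$. Let $\tau$ be the first $n$ with $v_n(X_n)<\frac12$ or $v_n(Y_n)\ge\frac12$. Doob's inequality gives $\Pr(\tau\le t)\le2\omega$.

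On $\{\tau>n\}$, the conditional probability of $\tau=n+1$ is at least half the one-step overlap. Summing over $n<t$, the probability of crossing by time $t$ is at most $\Pr(\tau\le t)+2\Pr(\tau\le t)$. ∎

### G. Noise accumulated over one near-period

Write $Df^n=(f^n)'$, and define
$$u_t=\sum_{j=0}^{t-1}f^j,\qquad \eta_t(z)=\epsilon\,u_t'(z)\Bigl(\sum_{n=1}^tDf^n(z)^{-2}\Bigr)^{1/2}.$$
For $n\le t$ we have $|(\log Df^n)'|\le Cu_t'$. Thus $\log Df^n$, $\log u_t'$ and $\log\eta_t$ are $C$-Lipschitz in the coordinate $u_t$. Also,
$$\eta_t\le\eta_{t+1}\le C\eta_t,\qquad\eta_t\ge c\,\epsilon\,t^{3/2}, \tag{9}$$
where the last bound follows from Hölder's inequality. The effect of the noise over $t$ steps is
$$\zeta=u_t(f^{-t}X_t)-u_t(X_0).$$
We write $\bar\zeta$ for $\zeta$ clipped to $[-1,1]$.

**Lemma 5.** *There is $\bar\eta\in(0,1]$ with the following property. If $\sup\eta_t\le\bar\eta$, $X_0=z$ and $\eta=\eta_t(z)$, then:*

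*(i) $\Pr(|\zeta|\ge1)+\mathbf E\bar\zeta^4\le C\eta^4$ and $|\mathbf E\bar\zeta|\le C\eta^2$.*

*(ii) For each $B>0$ there is $c_B>0$ such that, for small $\epsilon$, both $\Pr(\zeta\ge B\eta)$ and $\Pr(\zeta\le-B\eta)$ are at least $c_B$.*

*Proof.* Put $\psi_n=u_t\circ f^{-n}$, $V_n=\psi_n(X_n)-u_t(z)$ and $a_n=\epsilon\psi_n'(f^nz)$. Then $V_t=\zeta$, $\sum_{n=1}^ta_n^2=\eta^2$ and $|\psi_n''|\le C(\psi_n')^2$. Moreover,
$$V_n-V_{n-1}=\psi_n(y+\epsilon\sigma\xi_{n-1})-\psi_n(y),\qquad y=f(X_{n-1}).$$

Fix $d\ge1$ and stop $V$ when $|V|\ge d$. Continue $\psi_n$ linearly beyond these two levels, which affects only the overshoot. Each increment is then an increasing function of $\xi_{n-1}$ that vanishes at zero. Its derivative is $\asymp a_n$ and its second derivative is $O(a_n^2)$, with constants depending on $d$.

Take $d=1$. The increments have conditional means $O(a_n^2)$ and fourth moments $O(a_n^4)$. Burkholder's inequality gives $\mathbf E\max_nV_n^4\le C\eta^4$ for the stopped process, and (i) follows. The same estimate holds from any intermediate time and position.

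For (ii), let $\eta'$ be the value of $\eta_t$ at the point with coordinate $u_t(z)+B\eta$. Put $b=B\eta+C_0\eta'$, where $C_0$ is large and $\bar\eta\le1/C_0$. Then $b\le B+1$ and $b\le C_B\eta$. By monotonicity and the preceding estimate, a path that reaches level $b$ ends above $B\eta$ with probability at least $\frac12$.

Take $d=B+2$, and replace $\xi_{n-1}$ by an unconditioned normal variable of mean $\kappa a_n/\eta$. The $n$th increment now has conditional mean at least $(c\kappa/\eta-C)a_n^2$, and it is $Ca_n$-Lipschitz in that variable. Let $\lambda=c'\kappa/\eta$, with $c'$ small and $\kappa$ large. By Gaussian concentration,
$$\exp\Bigl(-\lambda V_n+\lambda^2\sum_{j\le n}a_j^2\Bigr)$$
is a supermartingale up to the stopping time. The probability of not reaching $b$ is therefore at most $e^{-\lambda}+e^{\lambda b-\lambda^2\eta^2}$, which is below $\frac12$ for some $\kappa=\kappa(B)$.

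The shifts of the means have squared norm $\kappa^2$. By the Cauchy–Schwarz inequality, the original probability of reaching $b$ is at least $\frac14e^{-\kappa^2}-o(1)$. The other sign is symmetric. ∎

Fix a small constant $\eta_*$, and let $t_*$ be the first $t$ with $\sup\eta_t>\eta_*$. By (9), $2\le t_*\le C\epsilon^{-2/3}$, and Lemma 5 applies to all $t\le t_*$. Since $\eta_*$ is small, part (i) also gives a constant $B_1$ such that
$$\Pr(\zeta>B_1\eta)\le\tfrac12c_1\le\tfrac12\Pr(\zeta>0). \tag{10}$$

Choose integers $p$ and $1\le q<t_*$ that minimize $|q\rho-p|$, with $q$ as small as possible. Then $p/q$ is reduced, and $|q\rho-p|\le1/q$ by Dirichlet's theorem. Put $g=f^q-p$. We need two facts:
$$g'\asymp1;\qquad |u_{t_*}(gz)-u_{t_*}(z)|\le2\quad\text{if }\rho\ne p/q. \tag{11}$$

Both facts use the distribution function of an invariant measure of $f$, which carries orbits monotonically to orbits of the rotation by $\rho$. This works for rational $\rho$ as well. Two orbit segments of length $q$ thus visit any arc equally often, up to a bounded error. So $\log g'$ has bounded oscillation, and $\int_0^1g'=1$ gives the first fact, which is Denjoy's inequality. For the second, the points $j\rho$, $0\le j<t_*$, are at least $|q\rho-p|$ apart on the circle. Hence the first $t_*$ images of the arc between $z$ and $gz$ cover each point at most twice.

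From now on we write $u=u_q$, $\eta=\eta_q$, and
$$\eta_0=\epsilon q^{3/2},\qquad\text{so that}\quad\eta_0\le C\eta\le C .$$
Unless stated otherwise, lengths are measured in the coordinate $u$, in which one turn has length $q$. In this coordinate, $Z_i=X_{iq}-ip$ obeys
$$Z_{i+1}=G(Z_i+\zeta),\qquad G=u\circ g\circ u^{-1}.$$
Since $(u\circ g)'=\sum_{j<q}(g'\circ f^j)Df^j\asymp u'$, the map $G$ is uniformly bi-Lipschitz.

Assume (M). If $g-\mathrm{id}$ takes both signs, let $\mathcal E$ be the lift of the attracting periodic orbit. Otherwise let $\mathcal E=u^{-1}(\mathbb Z)$. In both cases $\mathcal E$ has $q$ points per turn, spaced at distance 1. Between consecutive points, $G-\mathrm{id}$ never changes from positive to negative. This is the only use of (M).

**Lemma 6.** *Let $J$ be an open interval of length $\ell\le1$ that contains no point of $\mathcal E$. The mean exit time of $Z$ from $J$ is at most $C(1+\ell^2/\eta_0^2)$.*

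*Proof.* Write $J=(j_0,j_1)$. There is $s\in[j_0,j_1]$ such that $G\le\mathrm{id}$ on $(j_0,s)$ and $G\ge\mathrm{id}$ on $(s,j_1)$. The values of $\eta$ on $J$ are comparable. Let $B$ be a large constant.

Suppose first that $\ell\le B\sup_J\eta$. By Lemma 5(ii), each of the events $Z_i+\zeta\ge j_1$ and $Z_i+\zeta\le j_0$ has probability at least $c$. At least one of them forces an exit, so the mean exit time is bounded.

Otherwise, define $\chi$ on $J$ to be $e^{\lambda(y-s)/\ell}$ if $s=j_0$, $e^{-\lambda(y-s)/\ell}$ if $s=j_1$, and $\cosh(\lambda(y-s)/\ell)$ if $s\in J$. Extend it to $\mathbb R$ without adding changes of monotonicity, and with $|\chi^{(k)}|\le C_\lambda\ell^{-k}$ for $0\le k\le3$. In all three cases,
$$G(y)\in J\quad\text{implies}\quad\chi(Gy)\ge\chi(y).$$

Lemma 5(ii) gives $\mathbf E\bar\zeta^2\ge c\eta^2$. By Taylor's formula and Lemma 5(i), for $y\in J$,
$$\mathbf E\chi(y+\zeta)-\chi(y)\ge c\eta^2\chi''(y)-C\eta^2|\chi'(y)|-C_\lambda\eta^3/\ell^3\ge\eta^2/\ell^2,$$
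provided that first $\lambda$ and then $B$ are chosen large.

Consider $\chi(Z_i)$ until the exit, using $\chi(Z_{i-1}+\zeta)$ at the exit step. This process is bounded, and each step increases its conditional mean by at least $c\eta_0^2/\ell^2$. Optional stopping completes the proof. ∎

## III. Results

### A. Stochastic rotation number

**Theorem 1.** *Let $h_0=h^*_{I_0}$. If $\epsilon\to0$ and $\epsilon^2N\to\infty$, then $\max_{0\le n\le N}|\Omega_n-\Omega^*_{I_n}|\to0$.*

*Proof.* Take any sequence of times $n$. Pass to a subsequence along which $I_n\to I$ and $h_n$ converges weakly to a law $\mu$. By (8), $\|\mathbf P_{I_n}h_n-h_n\|_1\to0$, so $\mu$ is invariant under $f_I$.

Every invariant law satisfies $\int(f_I-\mathrm{id})\,d\mu=\rho(I)$. Hence $\Omega_n\to\rho(I)/I$. The same argument, applied to $h^*_{I_n}$, gives the same limit for $\Omega^*_{I_n}$. ∎

### B. Lower bound for the dependence on past activity

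**Theorem 2.** *Assume (O), and assume that $\rho$ is not constant along the sweep. There is a sequence $\epsilon_j\to0$ such that $D(\epsilon_j,N)\to2$, uniformly over all initial densities and all $N$ with*
$$\epsilon_j^{-2}\le N\le\epsilon_j^{-4}|\log\epsilon_j|^{-6}.$$
*In particular, this holds for the SPTO (2) and the sweep of [4] at every amplitude $0<|A|<1$.*

*Proof.* Take the locking regions of Lemma 2 and put $\epsilon^2=wL^{-9/4}$. Then $|\log\epsilon|\asymp L$ and $N\le Cw^{-2}L^{-3/2}$. Uniformly in the stated range of $N$,
$$L^2\Bigl(w+\frac{\epsilon^2}w\Bigr)\to0,\qquad Lw^2N\to0,\qquad wN\to\infty. \tag{12}$$
The rest of the proof uses only (4)–(6), (12), and $L\ge1$. Write (1) as
$$X_{n+1}=R(X_n)+\bigl(I_n-\iota(X_n)\bigr)+\epsilon\sigma\xi_n. \tag{13}$$
We show that the observable $\iota(X)$ follows $I$ in the steady state but stays frozen during the sweep.

*Steady state.* Fix $\theta>0$, and let $I$ lie in the locking region at distance at least $\theta w$ from its ends. Constants in this step may depend on $\theta$. Put $b_\pm=\int_0^1m\,(I-\iota)_\pm\,dx$, where the subscripts on the right denote positive and negative parts. By (5) and (6),
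$$cw/L\le b_\pm\le Cw .$$
Define a periodic function $V$ by
$$V'=m\Bigl(\frac{(I-\iota)_+}{b_+}-\frac{(I-\iota)_-}{b_-}\Bigr).$$
By (4) and (6), $V\circ R-V$ is constant. Summing along a period of $R$ shows that the constant is zero.

The function $V'$ has Lipschitz constant at most $CL^2$, and
$$V'(Rx)\,\bigl(I-\iota(x)\bigr)\ge\frac cw\bigl(I-\iota(x)\bigr)^2 .$$
In the steady state, $\mathbf E[V(X_1)-V(RX_0)]=0$. Taylor's formula and (13) therefore give
$$\int_0^1(I-\iota)^2h_I^*\,dx\le CwL^2(w^2+\epsilon^2)=o(w^2). \tag{14}$$

*Sweep.* The input stays in the locking region for at most $CwN$ steps. During this time, (4), (5) and (13) express $\iota(X_{n+1})-\iota(X_n)$ as a sum of two terms. The first is the martingale increment $\iota'(RX_n)\epsilon\sigma\xi_n$, whose variance is at most $C(wL\epsilon)^2$. The second has mean absolute value at most
$$Cw^2L+CwL^2(w^2+\epsilon^2)\le Cw^2L.$$
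For any two times $n,n'$ in this passage, (12) thus gives
$$\mathbf E|\iota(X_n)-\iota(X_{n'})|\le Cw\bigl(Lw^2N+L\epsilon\sqrt{wN}\bigr)=o(w). \tag{15}$$

*Comparison.* Fix $k\ge2$ and put $d=w/(k+1)$. Since $wN\to\infty$, there are times $n_1,\dots,n_k$ with $I_{n_i}=\min\iota+i\,d+o(w)$. The $k$ sets $\{|\iota-I_{n_i}|\le d/3\}$ are disjoint. Hence one of them, say the $i$th, contains $X_{n_1}$ with probability at most $1/k$.

By (15), the smaller set $\{|\iota-I_{n_i}|\le d/10\}$ has mass at most $1/k+o(1)$ under $h_{n_i+1}$. By (14), it has mass $1-o(1)$ under $h^*_{I_{n_i}}$. Thus $D\ge2-2/k-o(1)$, and $k$ is arbitrary. ∎

The discrepancy can be seen without a fine measurement of the phase. Take $k=2$. By (14) and (15), at one of the two times the swept and steady-state means of $\iota$ differ by at least $w/7$. Since $|\iota'|\le CwL$, the Kantorovich distance between the two densities is at least $c/|\log\epsilon_j|$.

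### C. Relaxation up to a time shift

For the converse, we first show that a short time average removes the exponentially slow relaxation. The estimate is uniform in the rotation number.

**Proposition.** *Assume (M). There are constants $\Lambda$ and $\epsilon_0$, depending only on the bounds listed in Sec. II F, with the following property. Put*
$$T=\lceil\Lambda^5\epsilon^{-2}\rceil,\qquad U=\lceil\Lambda^2\epsilon^{-1}\rceil,\qquad\mathbf B_I=\frac1U\sum_{k=0}^{U-1}\mathbf P_I^{T+k}.$$
*Then, for $\epsilon\le\epsilon_0$ and all densities $h,h'$,*
$$\|\mathbf B_I(h-h')\|_1\le(1-1/\Lambda)\|h-h'\|_1. \tag{16}$$

*Proof.* Suppose not. Then there is a sequence of systems obeying the same bounds, with $\Lambda\to\infty$ and $\epsilon\le e^{-\Lambda}$, and there are points $x,y$ with $\omega(\mathbf B_I\delta_x,\mathbf B_I\delta_y)\to0$. We may use the conditioned noise of Sec. II F. "With high probability" means with probability tending to 1 along this sequence.

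Let $\omega_t(x,y)$ be the above overlap with $t$ in place of $T$. Comparing the terms of the two averages gives
$$\omega(\mathbf P^{t+k}\delta_x,\mathbf P^t\delta_y)\le2\,\omega_t(x,y),\qquad0\le k\le U/2. \tag{17}$$

*A phase martingale.* By monotonicity, $\mathbf E_zX_n-z$ has oscillation at most 1 as a function of the starting point $z$. Its maximum is subadditive in $n$, and its minimum is superadditive. Hence it is within 1 of $n\bar\rho$ for some number $\bar\rho$.

The functions $\mathbf E_zX_n-n\bar\rho$ are equicontinuous, because the kernel is continuous in total variation. A subsequential limit $\varphi$ of their Cesàro means is continuous and nondecreasing, and it satisfies
$$\varphi(z+1)=\varphi(z)+1,\qquad\mathbf E_z\varphi(X_1)=\varphi(z)+\bar\rho.$$
Put $r=q\bar\rho-p$. Reflecting the circle if necessary, we assume $r\ge0$.

Run $X$ and $Y$ independently from $x$ and $y$. Let $M_n=\varphi(X_n)-\varphi(x)-n\bar\rho$, and define $M'_n$ likewise from $Y$. Let $\tau$ be the smaller of $T$ and the first crossing time. By Lemma 4 and (17), $\tau=T$ with high probability. The two martingales are orthogonal, and $|M-M'|\le2$ up to time $\tau$. Thus
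$$\mathbf EM_\tau^2+\mathbf E(M_\tau')^2\le4. \tag{18}$$

Put $W=\lceil\Lambda^3q/\eta_0^2\rceil$ and $\theta=\Lambda^{-1/2}$. The interval $[0,T/2]$ contains at least $c\Lambda^2q^2$ disjoint windows of length $W$. On one of them, starting at time $n_0$, both stopped martingales have increments of variance at most $C/(\Lambda q)^2$. By concavity, we also have $\mathbf E\,\omega_{T-n_0}(X_{n_0},Y_{n_0})\to0$.

Apply Doob's inequality and condition on the positions at time $n_0$. We obtain points $x',y'$ such that
$$\omega_{\lfloor T/2\rfloor}(x',y')\to0, \tag{19}$$
and such that, from either starting point, with high probability,
$$|\varphi(X_n)-\varphi(X_0)-n\bar\rho|\le\theta/q\qquad\text{for all }n\le W. \tag{20}$$
After passing to a subsequence, one of the following three cases holds throughout.

**Case 1: $r\ge\epsilon q^{1/2}/\Lambda$.** We bring both trajectories into one interval, possibly at different times.

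For a point $b$, written in the coordinate $u$, put
$$b'=\max(b,G^{-1}b),\qquad J_b=\bigl[b,\ G\bigl(b'+B_1\eta(b')\bigr)\bigr].$$
By (10), a step of $Z$ from $b'$, conditioned to end above $b$, ends in $J_b$ with probability at least $\frac12$. By total positivity, the same holds from every point at or below $b$.

We claim that $b$ and $t\in\{q,t_*\}$ can be chosen so that $J_b$ has length at most $C\eta_t(b)$ in the coordinate $u_t$. If some $b$ satisfies
$$\min\bigl(|Gb-b|,\ |G^{-1}b-b|\bigr)\le B_1\eta(b),$$
take that $b$ and $t=q$, and use that $G$ is bi-Lipschitz.

Otherwise $G$ has no fixed point, so $\rho\ne p/q$. For every $b$, we then have $J_b\subset[b,G^2b]$ if $G>\mathrm{id}$, and $J_b\subset[b,G^{-1}b]$ if $G<\mathrm{id}$. Take $t=t_*$ and a point $b$ with $\eta_{t_*}(b)>\eta_*$. By (11), $J_b$ has length at most 4 in the coordinate $u_{t_*}$. This proves the claim.

By Lemma 5(ii), independent trajectories from any two points of $J_b$ reverse their order by time $t$ with probability at least $c$. By Lemma 4, their laws have overlap at least $c$ at all times from $t_*$ on.

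Now start $X$ at $x'$. Since $p/q$ is reduced, there are integers $0\le k<q$ and $j$ with
$$\varphi(b)-r-2/q\le\varphi(x')+k\bar\rho-j\le\varphi(b)-1/q.$$
Note that $3q+3/r$ is both $o(W)$ and $o(U)$. By (20), with high probability the chain $X_{k+iq}-ip-j$ starts below $b$ and passes $b$ within $3q+3/r$ impulses.

There is thus a stopping time, at most $U/2$, at which $X$ lies in $J_b$ modulo 1 with probability at least $\frac13$. Let $\mu$ be the law of its position, restricted to this event. The strong Markov property gives, for every $n$,
$$\frac1U\sum_{k<U}\mathbf P^{n+k}\delta_{x'}\ge\frac1U\sum_{k<U/2}\mathbf P^{n+k}\mu .$$
The same construction applies to $y'$. Hence $\omega_n(x',y')\ge c$ for $n\ge t_*$, contradicting (19).

**Case 2: $\epsilon^2q^2/\Lambda^4\le r<\epsilon q^{1/2}/\Lambda$.** We show that $M$ fluctuates more than (18) allows.

Start $Z$ at $x$, so that $M_{qi}=\varphi(Z_i)-\varphi(x)-ir$. Put
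$$\delta=\min\Bigl(\frac{\epsilon^2q}{\Lambda r},\frac1{100q}\Bigr),\qquad n_1=\Bigl\lfloor\frac{rT}{2q}\Bigr\rfloor .$$
The bounds on $r$ and $\eta_0$ give
$$r=o(\delta),\qquad\frac{r(q\delta)^2}{\eta_0^2}\le\frac\delta\Lambda,\qquad\delta n_1\ge c\Lambda. \tag{21}$$

Choose points $x=z_0<z_1<\cdots$ with $\varphi(z_k)=\varphi(x)+k\delta$. For $1\le k\le n_1/\delta$, put $J_k=(z_{k-1},z_{k+2})$. Call $k$ *good* if $J_k$ avoids $\mathcal E$ and has length at most $100q\delta$.

These intervals lie within $n_1+1$ turns and cover each point at most three times. The number of indices that are not good is therefore at most
$$3q(n_1+1)+\frac{3(n_1+1)}{100\delta}\le\frac{0.06\,(n_1+1)}\delta .$$
So there is a set $\mathcal K$ of at least $n_1/(6\delta)$ good indices that are congruent modulo 3. By (18), with high probability $Z$ passes all the intervals $J_k$ within $T/q$ steps.

For $k\in\mathcal K$, let $\alpha_k$ be the first $i$ with $Z_i>z_k$. There are two possibilities.

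If $Z_{\alpha_k}\le z_{k+1}$, let $\beta_k$ be the next exit time from $J_k$. Between these two times, $\varphi(Z)$ changes by at least $\delta$. By Lemma 6 and (21), $r(\beta_k-\alpha_k)\le\delta/2$ with conditional probability $1-o(1)$, uniformly in $k$. In that event, $|M_{q\beta_k}-M_{q\alpha_k}|\ge\delta/2$.

If $Z_{\alpha_k}>z_{k+1}$, put $\beta_k=\alpha_k$. A single step has then jumped over $[z_k,z_{k+1}]$. A step that jumps over $j\ge1$ such intervals changes $M$ by at least $j\delta-r$, whose square is at least $j\delta^2/4$.

Consequently, with high probability,
$$\sum_{1\le i\le T/q}(M_{qi}-M_{q(i-1)})^2+\sum_{k\in\mathcal K}(M_{q\beta_k}-M_{q\alpha_k})^2\ge\frac{|\mathcal K|\delta^2}8\ge c\Lambda .$$
However, $\alpha_k\le\beta_k\le\alpha_{k'}$ for $k<k'$ in $\mathcal K$. With $M$ stopped at $\tau$, each sum therefore has mean at most 4, by (18). Since $\tau=T$ with high probability, this is a contradiction.

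**Case 3: $r<\epsilon^2q^2/\Lambda^4$.** We show that a shift of fewer than $q$ impulses confines both trajectories near the same point of $\mathcal E$, where they must cross.

Start $X$ at $x'$ and $Y$ at $y'$. Put $Z^k_i=X_{k+iq}-ip$ for $0\le k<q$, and $Z_i'=Y_{iq}-ip$. Since $rW\le2/\Lambda$, Eq. (20) shows that, with high probability, for all $k$ and all $i\le W/q-1$,
$$|\varphi(Z^k_i)-\varphi(x')-kp/q|\le3\theta/q,\qquad|\varphi(Z_i')-\varphi(y')|\le3\theta/q. \tag{22}$$

Put $S=\lceil\Lambda/\eta_0^2\rceil$. By Lemma 6, each chain reaches or passes a point of $\mathcal E$ within $S$ steps with probability $1-o(1)$, uniformly in its starting point. Since $\varphi$ is monotone, every point of the lattice $\varphi(x')+\mathbb Z/q$ is within $3\theta/q$ of the $\varphi$-value of a point of $\mathcal E$. Both sets have $q$ points per turn, so this correspondence is a bijection.

Likewise, $|\varphi(y')-\varphi(e)|\le3\theta/q$ for some $e\in\mathcal E$. Let $Z''$ be the integer translate of the chain $Z^k$ that corresponds to $e$, and let $e_-<e<e_+$ be consecutive points of $\mathcal E$. By (22), with high probability both $Z'$ and $Z''$ stay in $(e_-,e_+)$ for $W/q-1$ steps.

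Define a set $J\subset[e_-,e_+]$ as follows. A point $z\ge e$ belongs to $J$ if the chain from $z$ enters $(-\infty,e]$ within $S$ steps with probability at least $\frac12$. A point $z\le e$ belongs to $J$ if the same holds for $[e,\infty)$. By monotonicity and continuity, $J$ is a closed interval containing $e$.

From any point of $(e_-,e_+)\setminus J$, Lemma 6 shows that the chain leaves $(e_-,e_+)$ within $S$ steps with probability at least $\frac13$. Put $t=\lceil\Lambda S\rceil$, so that $t+S\le W/q-1$. Then, with high probability, both chains stay in $J$ for $0\le i\le t$.

Consider the chain that is projected onto $J$ after each step. It is still monotone. From any start, it enters each of $(-\infty,e]$ and $[e,\infty)$ in mean time at most $2S$. Let $Z^+$ and $Z^-$ be this chain started at the upper and lower ends of $J$. For any level $v$, the difference
$$\pi_i=\Pr(Z_i^+>v)-\Pr(Z_i^->v)$$
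is nonincreasing in $i$, since the law of $Z_i^+$ decreases stochastically and that of $Z_i^-$ increases.

After the respective entrance times, $Z^+$ lies below, and $Z^-$ above, a copy started at $e$. Hence $\sum_{i<t}\pi_i\le4S$, and so $\pi_t\le4/\Lambda$. By monotonicity, any two starting points in $J$ give distribution functions at step $t$ that differ by at most $4/\Lambda$.

Now condition on $Z''_0$. Except on an event of vanishing probability, $Z'_t$ and $Z''_t$ are then independent and have continuous distribution functions that differ by $o(1)$. Each of their two orders has probability $\frac12+o(1)$. Thus $X_{k+n}$ and $Y_n$ cross by time $qt\le T/2$ with probability at least $\frac12-o(1)$. Since $k<q\le U/2$, this contradicts Lemma 4, (17) and (19). ∎

### D. Upper bound for the dependence on past activity

**Theorem 3.** *Assume (M), and let $h_0=h^*_{I_0}$. For all $\epsilon\le\epsilon_0$ and all $N$,*
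$$D(\epsilon,N)\le\frac C{\epsilon^2\sqrt N}.$$
*The constants depend on $F$ only through bounds for $F'$, $1/F'$ and $F''$.*

*Proof.* Put $\gamma=1/(\epsilon^4N)$. We may assume $\gamma\le1$. Use the extended sequences of Sec. II E, and write $\mathbf B_n=\mathbf B_{I_n}$ and $h_n^*=h^*_{I_n}$.

For $k<U$, Eqs. (7) and (8) give
$$\|\mathbf P_{I_n}^{T+k}h_{n-T}-h_{n+k}\|_1\le\frac{CT^{3/2}}{\epsilon N}\le C\gamma,\qquad\|h_{n+k}-h_n\|_1\le C\sqrt\gamma .$$
Averaging over $k$, we obtain $\|\mathbf B_nh_{n-T}-h_n\|_1\le C\sqrt\gamma$.

Equation (7) also gives $\|(\mathbf B_n-\mathbf B_{n-T})h\|_1\le C\gamma$ for every density $h$. Together with (16), this implies $\|h_n^*-h^*_{n-T}\|_1\le C\gamma$.

Put $d_n=\|h_n-h^*_n\|_1$. Applying (16) again gives
$$d_n\le(1-1/\Lambda)\,d_{n-T}+C\sqrt\gamma .$$
Since $d_n=0$ for $n\le0$, it follows that $d_n\le C\sqrt\gamma$ for all $n$. Finally, $\|h_{n+1}-h_n^*\|_1\le d_n$. ∎

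Let $\alpha_*$ be the infimum of the exponents $\alpha$ for which $\sup_{N\ge\epsilon^{-\alpha}}D(\epsilon,N)\to0$ as $\epsilon\to0$, starting from the steady state. Lemma 1 and Theorems 2 and 3 give the following.

**Corollary 1.** *Suppose that $\rho$ is not constant along the sweep. For the sinusoidal curve with $0<|a|<1$, we have $\alpha_*=4$. For the Poincaré oscillator with $0<|A|<1$, we have $\alpha_*\ge4$, with equality if (M) holds.*

### E. Dependence on the impulse amplitude

If the sweep must work for all small amplitudes at once, neither the logarithm nor the special sequence of noise strengths is needed.

**Corollary 2.** *Take the sinusoidal curve, a fixed $\sigma$, and a sweep that starts in the steady state and has an integer in the interior of its range. As $\epsilon\to0$ and $N\to\infty$,*
$$\sup_{0<a\le1/2}D(\epsilon,N)\longrightarrow\begin{cases}2&\text{if }\epsilon^4N\to0,\\ 0&\text{if }\epsilon^4N\to\infty.\end{cases}$$
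*The first limit also holds for the SPTO (2), with the supremum over $0<A\le\frac12$.*

*Proof.* The second limit follows from the uniformity in Theorem 3.

For the first, let $p$ be the integer and take $q=1$. Then $\iota(x)=p+x-F(x)$ and $R=\mathrm{id}+p$. For both curves, $w$ is comparable to the amplitude, and (5) and (6) hold with $L=1$ and $m=1$. Since $\epsilon^4N\to0$, we can choose the amplitude so that
$$\max(\epsilon^2,1/N)\ll w\ll N^{-1/2}.$$
Then (12) holds, and the proof of Theorem 2 applies. ∎

## IV. Discussion

A locking region of width $w$ shapes the invariant density when $w\gg\epsilon^2$. It needs about $1/w$ impulses to capture the phase, but the sweep spends only about $wN$ impulses in it. The most demanding regions are therefore the narrowest ones that the noise has not erased, and they require $N\approx w^{-2}\approx\epsilon^{-4}$. Theorem 3 shows that under (M) nothing requires more, including the wide subharmonic regions where the mixing time is exponentially long.

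The results do not conflict with the numerical observations of [4], which were made at a fixed noise strength. They limit the explanation given there. Along the sequence of Theorem 2, take $\epsilon^{-2}\ll N\le\epsilon^{-4}|\log\epsilon|^{-6}$ and start in the steady state. The firing rate then follows its steady-state value throughout the sweep, while the past-activity part of the density reaches, at some times, nearly its largest possible norm. Agreement of firing rates is thus not evidence that the phase of the oscillator has reached its steady-state distribution.

Several questions remain. We have not proved (M) for the Poincaré curve, so its exponent could exceed 4 if attracting orbits coexist. At a fixed amplitude, the lower bound holds along a sequence of noise strengths, and a factor $|\log\epsilon|^6$ separates it from the upper bound. We do not claim that the exponent 2 in Theorem 1 is optimal. Finally, all results concern the Gaussian SPTO (1) at infinite relaxation rate. The proofs rely on the order of points on the circle, so a finite relaxation rate would require other methods.
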